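# One Sample, Two Standardizations: Why Does Cross-Normalized Log-Likelihood Measure Correlations?

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-normalized log-likelihood (XLL) scores a model's predictive correlations after replacing its means and variances with those of a reference model. Wang, Sun and Grosse justified this score by showing that imperfect reference marginals perturb it by $\mathcal O(b^{3/2}\sqrt{\xi}/\lambda)$. Here $b$ is the batch size, $\xi\ll1$ is the KL error of the marginals, and $\lambda$ is the least eigenvalue of the predicted correlation matrix. We give a short proof of their theorem. Standardizing one sample in two ways expresses the error through a single inner product, which we bound using $\log r\le r-1$ and Cauchy–Schwarz. The argument gives explicit constants, applies to every $\xi$, and improves $b^{3/2}$ to $\sqrt b$. An example shows that the resulting bound is optimal up to an absolute constant.

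## 1 Introduction

A Bayesian regression model predicts both how uncertain each target is and how the targets vary together. A joint log-likelihood mixes these two predictions. To assess the second separately, Wang et al. (2021) introduced the *cross-normalized log-likelihood* (XLL), in which all candidate models borrow their marginals from a common reference model and supply only a correlation matrix.

However, the reference marginals are themselves estimates, and their errors could distort the comparison. Theorem 1 of Wang et al. bounds this distortion by $\mathcal O(b^{3/2}\sqrt\xi/\lambda)$. Its proof expands a multivariate Gaussian KL divergence and isolates three residual terms. It then estimates them separately, using an asymptotic inversion of $x-1-\log x$ and a series of Frobenius-norm bounds, one of them for a Hadamard product.

In this paper, we replace these estimates with one application of Cauchy–Schwarz. We standardize a sample once with the true marginals and once with the reference marginals. The two resulting vectors are close in mean square, and the whole residual is the expected change of one quadratic form between them. The proof uses no result of Wang et al., and its bound is smaller than theirs by a factor of $b$.

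## 2 Setup

**Notations.** Fix a batch of $b$ inputs. Let $\mu_{\rm gen},\mu_{\rm ref}\in\mathbb R^b$ be the true and reference means, and let $\sigma_{\rm gen},\sigma_{\rm ref}\in(0,\infty)^b$ be the corresponding standard deviations. Write $D_{\rm gen}=\operatorname{diag}(\sigma_{\rm gen})$ and $D_{\rm ref}=\operatorname{diag}(\sigma_{\rm ref})$. The true correlation matrix $C_{\rm gen}$ and the candidate's correlation matrix $C$ are positive definite with unit diagonal. The least eigenvalue of $C$ is $\lambda$, and $\lambda\le1$ because $\operatorname{tr}C=b$. Products and quotients of vectors are entrywise. For a random vector $v$, we write $\|v\|_{L^2}=(\mathbb E\,v^\top v)^{1/2}$.

**Distributions.** As in Wang et al., we compare joint distributions, products of marginals, and standardized distributions:

$$
\begin{aligned}
p&=\mathcal N(\mu_{\rm gen},D_{\rm gen}C_{\rm gen}D_{\rm gen}), & q&=\mathcal N(\mu_{\rm ref},D_{\rm ref}CD_{\rm ref}),\\
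p_m&=\mathcal N(\mu_{\rm gen},D_{\rm gen}^2), & q_m&=\mathcal N(\mu_{\rm ref},D_{\rm ref}^2),\\
p_c&=\mathcal N(0,C_{\rm gen}), & q_c&=\mathcal N(0,C).
\end{aligned}
$$

(Their display writes $\operatorname{diag}(\sigma)$ in $p_m$ and $q_m$. Their proof uses the variances $\sigma^2$, as we do.) The XLL of an observation $y$ is $\log q(y)$.

**Marginal Error.** Put $d=(\mu_{\rm gen}-\mu_{\rm ref})/\sigma_{\rm ref}$ and $r=\sigma_{\rm gen}/\sigma_{\rm ref}$. Summing the KL divergences of $b$ pairs of univariate Gaussians gives

$$
\xi:=\mathrm{KL}(p_m\|q_m)=\frac12\sum_{i=1}^b\left(d_i^2+r_i^2-1-2\log r_i\right).\tag{1}
$$

## 3 Bounding the Effect of the Reference Marginals

In this section, we state the bound, explain what it says about XLL, and prove it. Up to sign and an additive constant, the expected XLL is $\mathrm{KL}(p\|q)$. The quantity it is meant to reflect is $\mathrm{KL}(p_c\|q_c)$, which is half the LogDet divergence between $C_{\rm gen}$ and $C$. We therefore study the gap

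$$
\Delta:=\mathrm{KL}(p\|q)-\mathrm{KL}(p_c\|q_c).
$$

**Theorem 1.** *For all distributions as in Section 2,*

$$
|\Delta-\xi|\le\frac{\sqrt{2b\xi}+\xi}{\lambda}.\tag{2}
$$

*In particular, whenever $\xi\le b$,*

$$
\bigl|\mathrm{KL}(p\|q)-\mathrm{KL}(p_c\|q_c)\bigr|\le(2+\sqrt2)\,\frac{\sqrt{b\xi}}{\lambda}.\tag{3}
$$

**Remark 1.** Theorem 1 of Wang et al. asserts that the left side of (3) is $\mathcal O(b^{3/2}\sqrt\xi/\lambda)$ when $\xi\ll1$. Since $b\ge1$, this follows from (3), with an absolute constant, for all $\xi\le1$.

**Remark 2.** The constant $c=\mathbb E_p\log p(y)-\xi$ does not depend on the candidate $C$. By (2), $c-\mathbb E_p\,\mathrm{XLL}$ equals $\mathrm{KL}(p_c\|q_c)$ up to an error of at most $(\sqrt{2b\xi}+\xi)/\lambda$.

**Proof.** Draw $y\sim p$ and standardize it in two ways:

$$
z=\frac{y-\mu_{\rm gen}}{\sigma_{\rm gen}}\sim p_c,\qquad u=\frac{y-\mu_{\rm ref}}{\sigma_{\rm ref}}=d+rz.
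$$

Each $z_i$ has mean $0$ and variance $1$, so $\|z\|_{L^2}=\sqrt b$. Applying $\log r_i\le r_i-1$ in (1) gives

$$
\|u-z\|_{L^2}^2=\sum_i\left(d_i^2+(r_i-1)^2\right)\le2\xi.\tag{4}
$$

By a change of variables, $p(y)/q(y)=p_c(z)\big/\bigl(q_c(u)\prod_i r_i\bigr)$. Hence

$$
\Delta=\mathbb E\log\frac{q_c(z)}{q_c(u)}-\sum_i\log r_i
=\tfrac12\,\mathbb E\left[u^\top C^{-1}u-z^\top C^{-1}z\right]-\sum_i\log r_i .
$$

By (1), the last expression with $I$ in place of $C^{-1}$ equals $\xi$. Subtracting, and using the symmetry of $C^{-1}-I$, we get

$$
\Delta-\xi=\tfrac12\,\mathbb E\left[(u-z)^\top(C^{-1}-I)(u+z)\right].\tag{5}
$$

The eigenvalues of $C^{-1}-I$ lie in $(-1,1/\lambda-1]$, so its operator norm is at most $1/\lambda$. Cauchy–Schwarz, together with (4) and $u+z=2z+(u-z)$, now yields

$$
|\Delta-\xi|\le\frac{\|u-z\|_{L^2}\,\|u+z\|_{L^2}}{2\lambda}\le\frac{\sqrt{2\xi}\,\bigl(2\sqrt b+\sqrt{2\xi}\bigr)}{2\lambda},
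$$

which is (2). If $\xi\le b$, then $\xi\le\xi/\lambda\le\sqrt{b\xi}/\lambda$, and (3) follows. $\blacksquare$

## 4 Related Works

**Evaluating Joint Predictions.** XLL, the original theorem, and the variables $d$ and $r$ are due to Wang et al. (2021). Later studies of joint predictive scores include Osband et al. (2022) and Kirsch et al. (2022). The only earlier proof of the XLL theorem known to us is the original one.

**Copula Decompositions.** The splitting of a KL divergence into marginal and copula terms appears in Han et al. (2016), and $C^{-1}-I$ is the familiar matrix in the exponent of the Gaussian copula density. Identity (5) is a Gaussian instance of this splitting. Chen and van Leeuwen (2026, Proposition 2.1 and Section 3.1) treat a similar remainder, the change in a log copula density between exact and estimated rank transforms. They bound it by a mean-value estimate and Cauchy–Schwarz, under an assumed moment bound on the difference of the transforms.

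**Transportation Inequalities.** In each coordinate, (4) is the elementary case of the inequality $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$ of Talagrand (1996), with $\nu=\mathcal N(d_i,r_i^2)$ and $\gamma=\mathcal N(0,1)$. The closest precedent for our method is Polyanskiy and Wu (2016, Proposition 1). They bound a difference of log-densities along a coupling by Cauchy–Schwarz, and combine this with Talagrand's inequality to study interference channels. Our contribution is to apply this idea to XLL, where the two standardizations supply the coupling and no transport theory is needed.

## 5 Comparison and Sharpness

We first compare the two proofs, and then ask whether any further gain is possible. The proof of Theorem 1 does not depend on this section.

### 5.1 Where Does the Simplification Come From?

Expanded in $d$ and $r$, the right side of (5) is half the sum of the three residual terms of Wang et al. Keeping it as one expectation removes the need to estimate those terms separately. It also removes the Hadamard product, since the estimate uses $C_{\rm gen}$ only through its unit diagonal. The exact inequality (4) replaces the asymptotic inversion.

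These changes also account for the factor of $b$. The original proof loses $\sqrt b$ by bounding $C^{-1}$ in Frobenius norm, where we use an operator norm. It loses another $\sqrt b$ by bounding each $|r_i-1|$ by $\mathcal O(\sqrt\xi)$, whereas (4) bounds the sum of their squares.

### 5.2 Can the Bound Be Improved?

For $b\ge2$ and $\lambda\le1/2$, only the constant can be improved.

**Proposition 2.** *For every $b\ge2$, $\lambda\in(0,1/2]$ and $\xi>0$, there are distributions as in Section 2, with these parameters, such that*

$$
\Delta-\xi\ge\frac{\max\{\sqrt{b\xi},\,\xi\}}{8\lambda}.
$$

Thus (2) is attained within a factor of $8(1+\sqrt2)<20$ throughout this range. The example is given in Appendix A.

## 6 Conclusion

We proved the XLL guarantee of Wang et al. by comparing two standardizations of one sample. The proof needs a change of variables, the inequality $\log r\le r-1$, and Cauchy–Schwarz. It also shows that, for $\xi\le b$, the worst-case effect of the reference marginals has order $\sqrt{b\xi}/\lambda$.

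## Appendix A: A Matching Example

**Proof of Proposition 2.** The function $t-\log(1+t)$ increases continuously from $0$ to $\infty$ on $[0,\infty)$. We can therefore choose $t>0$ with $\frac b2\bigl(t-\log(1+t)\bigr)=\xi$. Since $t-\log(1+t)\le\min\{t^2/2,\,t\}$, we have

$$
\frac{bt}{2}\ge\max\{\sqrt{b\xi},\,\xi\}.\tag{6}
$$

Let $\mathbf 1$ be the all-ones vector, and take

$$
\mu_{\rm gen}=\mu_{\rm ref}=0,\quad \sigma_{\rm ref}=\mathbf 1,\quad\sigma_{\rm gen}=\sqrt{1+t}\,\mathbf 1,\quad C_{\rm gen}=I,\quad C=\lambda I+(1-\lambda)\mathbf 1\mathbf 1^\top .
$$

By (1), the marginal error is $\xi$. The matrix $C$ has unit diagonal. Its eigenvalues are $\lambda$, with multiplicity $b-1$, and $L=1+(b-1)(1-\lambda)\ge1$. Therefore

$$
\operatorname{tr}(C^{-1}-I)=(b-1)(1-\lambda)\left(\frac1\lambda-\frac1L\right)\ge\frac{(b-1)(1-\lambda)^2}{\lambda}\ge\frac{b}{8\lambda}.
$$

Here $z\sim\mathcal N(0,I)$ and $u=\sqrt{1+t}\,z$, so (5) and (6) give

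$$
\Delta-\xi=\frac t2\operatorname{tr}(C^{-1}-I)\ge\frac{bt}{2}\cdot\frac1{8\lambda}\ge\frac{\max\{\sqrt{b\xi},\,\xi\}}{8\lambda}.\qquad\blacksquare
$$
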